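# The Worst-Case Number of Local Minimizers in the Generalized Eigenvalue Problem for Nonsquare Matrix Pencils

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem of Chu and Golub asks for the smallest perturbation of a complex $m\times n$ pencil that produces $l$ eigenpairs. Li et al. (J Sci Comput 82:67, 2020) treat it by local optimization on a product of two Stiefel manifolds. We show that for $m\ge 2n$ and $1\le l<n$ the largest possible number of strict local minimizers, counted up to unitary changes of basis, is $(n/l)^{\Theta(l^2)}$, with absolute constants in the exponent. The upper bound holds for every $m$, and the lower bound holds on an open set of data. If $m\ge2n$ and $l\le n/2$, then $(n/l)^{\Omega(l^2)}$ separated local minimizers can occur even for a pencil that already has $l$ exact eigenpairs.

**Keywords** Nonsquare pencils · Local minimizers · Stiefel manifold · Quadratic matrix equations

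**Mathematics Subject Classification** 15A22 · 15A24 · 65F15 · 90C26

## 1 Introduction

Let $A,B\in\mathbb C^{m\times n}$ with $m>n$. An eigenpair of the pencil $A-\lambda B$ consists of a number $\lambda$ and a vector $v\ne0$ with $Av=\lambda Bv$. A generic pencil of this shape has none. Boutry et al. [1] therefore proposed to look for a nearby pencil having one eigenpair, or $n$ of them. Chu and Golub [2] allowed any number $1\le l\le n$:

$$
\begin{cases}
\inf & \|A-\hat A\|^2+\|B-\hat B\|^2\\
\text{subject to} & \hat Av_i=\lambda_i\hat Bv_i,\quad i=1,\dots,l,\\
&\lambda_1,\dots,\lambda_l\ \text{distinct},\quad v_1,\dots,v_l\ \text{linearly independent}.
\end{cases}\tag{1.1}
$$

For $l=n$, Ito and Murota [3] solved (1.1) through a singular value decomposition. For general $l$, Li et al. [4] passed to the problem

$$
\text{minimize }\ \|[AV\ \ BV]P\|^2\quad\text{subject to}\quad (V,P)\in \mathrm{St}(n,l)\times\mathrm{St}(2l,l).\tag{1.2}
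$$

They proved that their conjugate gradient method has a first-order critical accumulation point. A Newton method followed in [5]. The recent account of Han, Zhang and Li [6] regards the cases $l=1$ and $l=n$ as fairly well understood and the intermediate cases as difficult.

How far a local guarantee is from a global one depends on the local minimizers of (1.2). For $l=n$ they are all global. A pencil with $n$ distinct exact eigenvalues has $\binom nl\le2^n$ global minimizers, one for each selection of eigenvalues. The closest counting result that we know is due to Burke, Lewis and Overton [7]. They gave a quadratic bound on the number of components of a rectangular pseudospectrum, a question related to the case $l=1$. We know of no earlier estimate for general $l$.

In this paper we determine the worst-case number of local minimizers, up to a constant factor in the exponent, for $m\ge2n$ and all $1\le l<n$. Minimizers that differ only by a unitary change of basis are identified. Our contributions, stated precisely in Theorem 4.1, are the following.

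1. For $m\ge2n$ there is an open set of pencils with at least $(n/l)^{cl^2}$ local minimizers, where $c>0$ is an absolute constant. All of them have a positive definite Hessian, and at most one is global. They give different locally nearest pencils in (1.1).
2. No pencil has more than $(n/l)^{240\,l^2}$ strict local minimizers.
3. For $m\ge 2n$ and $l\le n/2$, there can be $(n/l)^{cl^2}$ separated local minimizers even when the optimal value is zero.

For $m\ge 2n$ the worst-case count is therefore as follows.

| $l$ | fixed | $\lfloor n/2\rfloor$ | $n-k$, $1\le k\le n/2$ | $n$ |
|---|---|---|---|---|
| strict local minimizers | $n^{\Theta(l^2)}$ | $2^{\Theta(n^2)}$ | $2^{\Theta(kn)}$ | $1$ |

Asking for one eigenpair fewer than $n$ already allows exponentially many local minimizers. Strengthening the conclusion of [4] to second-order optimality would exclude none of them.

Three ingredients have precedents. The upper bound for $l\le n/2$ is a standard count of the solutions of a Lagrange system, as in Nie and Ranestad [8]. Lemma 3.3 uses the known fact that generic matrices form a dimension expander; see Reineke [9]. A Cauchy-type matrix like the one in Sect. 4.2 appears in Shu's proof that the unbalanced Procrustes problem is NP-hard [10].

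Section 2 removes the symmetry from (1.2). Section 3 describes generic minimizers and constructs quadratic matrix equations with many solutions. The bounds are established in Sect. 4, and Sect. 5 contains concluding remarks. Three proofs are deferred to the Appendix.

**Notation** $M^*$, $\|M\|$ and $\|M\|_*$ are the conjugate transpose, the Frobenius norm and the nuclear norm of $M$, and $\operatorname{null}M=\dim\ker M$. We write $\mathrm{St}(n,l)=\{V\in\mathbb C^{n\times l}:V^*V=I\}$, and $\mathrm{Gr}(l,n)$ for the manifold of $l$-dimensional subspaces of $\mathbb C^n$. The orthogonal projector onto $\mathcal X$ is $\Pi_{\mathcal X}$. Semicolons denote vertical stacking.

## 2 The Transformed Problem

The objective in (1.2) is invariant under $(V,P)\mapsto(VU_1,(I_2\otimes U_1^*)PU_2)$ for unitary $U_1,U_2$. An orbit is determined by the column spaces $\mathcal V$ of $V$ and $\mathcal X$ of $(I_2\otimes V)P$. The orbit space is the compact manifold

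$$
\mathcal M=\{(\mathcal V,\mathcal X)\in\mathrm{Gr}(l,n)\times\mathrm{Gr}(l,2n):\ \mathcal X\subset\mathcal V\oplus\mathcal V\}
$$

of real dimension $2ln$. With $C=[A\ B]$ and $H=C^*C$, the objective becomes

$$
f_H(\mathcal V,\mathcal X)=\operatorname{tr}(H\Pi_{\mathcal X}).\tag{2.1}
$$

All minimizers are counted on $\mathcal M$. We use (2.1) for every Hermitian $H$ of order $2n$. Since $f_{H+\gamma I}=f_H+\gamma l$, each such function is, up to a constant, the objective of a pencil with any given $m\ge2n$.

For fixed $\mathcal V$, minimization over $\mathcal X$ gives

$$
F_H(\mathcal V)=\text{the sum of the $l$ smallest eigenvalues of }(I_2\otimes V)^*H(I_2\otimes V).\tag{2.2}
$$

Every local minimizer of this inner problem is global, and it is strict exactly when the $l$th and $(l+1)$st eigenvalues differ [11]. This settles the case $l=n$. From now on $l<n$.

We need a way of counting that is stable under perturbation.

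**Definition 2.1** Let $g$ be continuous on a compact metric space. A *well* of $g$ is a nonempty open set $O$ such that $g(x)>\inf_O g$ for all $x\in\partial O$. We write $w(g)$ for the supremum of the sizes of finite families of disjoint wells.

Each well contains a local minimizer, and small balls around a strict local minimizer are wells. The preimage in $\mathcal M$ of a well of $F_H$ is a well of $f_H$.

**Lemma 2.1**

*(i) Finitely many wells of $g$ remain wells of every continuous function that is uniformly close enough to $g$.*

*(ii) Let $g_0\ge0$ and $g_1$ be continuous, and let $\mathcal Z$ be the zero set of $g_0$. If $w(g_1|_{\mathcal Z})\ge N$, then $w(g_0+\epsilon g_1)\ge N$ for all small $\epsilon>0$.*

*(iii) If $\mathcal Z$ has $N$ disjoint nonempty subsets that are open and closed in $\mathcal Z$, then $w(g_0)\ge N$.*

*Proof* Part (i) follows from the compactness of $\partial O$.

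For (ii), let $O_1,\dots,O_N$ be disjoint wells in $\mathcal Z$. Let $K_i$ be the compact set on which $g_1|_{O_i}$ takes its minimum $v_i$. Choose disjoint open neighborhoods $O_i'$ of the $K_i$ with $\overline{O_i'}\cap\mathcal Z\subset O_i$. The compact set $\{x\in\partial O_i':g_1(x)\le v_i\}$ misses $\mathcal Z$, so $g_0$ is bounded away from zero on it. Hence $g_0+\epsilon g_1>\epsilon v_i$ on $\partial O_i'$ for small $\epsilon$, while equality holds on $K_i$.

Part (iii) is the case $g_1=0$. □

## 3 Geometry of the Minimizers and Quadratic Matrix Equations

### 3.1 Minimizers for Generic Data

Call $(\mathcal V,\mathcal X)$ *regular* if $\mathcal X$ is spanned by vectors $[v_i;-\lambda_iv_i]$, where the $\lambda_i$ are distinct and the $v_i$ form a basis of $\mathcal V$. With $P=[P_1;P_2]$, this says that $P_1$ is invertible and $P_2P_1^{-1}$ has simple eigenvalues. The regular points thus form an open set whose complement has measure zero.

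**Lemma 3.1** *For almost every Hermitian $H$, the function $f_H$ has a unique global minimizer, and every local minimizer $(\mathcal V,\mathcal X)$ has the following properties.*

*(i) It is regular and has a positive definite Hessian.*

*(ii) The compression of $H$ to $\mathcal X$ has simple eigenvalues, none of which is an eigenvalue of $H$.*

The proof is in Appendix 6.1. The next lemma carries minimizers back to the original problem.

**Lemma 3.2** *Let $C$ have rank $2n$, and let $(\mathcal V,\mathcal X)$ be a regular strict local minimizer of $f_{C^*C}$. Then $\hat C=C(I-\Pi_{\mathcal X})$ is a strict local minimizer of the distance from $C$ to the feasible pencils of (1.1). Different such minimizers give different pencils.*

*Proof* We have $\ker\hat C=\mathcal X$. So $\hat C$ is feasible and determines $(\mathcal V,\mathcal X)$. A feasible $C'$ annihilates $\mathcal X'$ for some regular $(\mathcal V',\mathcal X')$, and this point tends to $(\mathcal V,\mathcal X)$ as $C'\to\hat C$. For $C'$ near $\hat C$ it follows that

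$$
\|C-C'\|^2=\|C\Pi_{\mathcal X'}\|^2+\|(C-C')(I-\Pi_{\mathcal X'})\|^2\ge\|C\Pi_{\mathcal X}\|^2 .
$$

Equality forces $\mathcal X'=\mathcal X$ and then $C'=\hat C$. □

### 3.2 Few Matrix Equations with Many Solutions

Both lower bounds start from one system of equations. Given $J_1,\dots,J_{14}\in\mathbb C^{k\times k}$ and a matrix $T$ with $k$ columns, put

$$\mathcal J(T)=[TJ_1;\dots;TJ_{14}].$$

For $Y=[Y_1;\dots;Y_6]$ with $k\times k$ blocks, let $T\star Y$ be the stack of the 84 products $TJ_sY_i$.

**Lemma 3.3** *For all integers $k,D\ge1$ there are matrices $J_s$, $L$, $L_0,\dots,L_D$ and $E_0$ such that the system*

$$
L\mathcal J(Y)=0,\qquad T_0=[I_k;0],\qquad T_{j+1}=L_j(T_j\star Y)\quad(0\le j<D),\qquad L_DT_D=E_0\tag{3.1}
$$

*in the unknowns $Y\in\mathbb C^{6k\times k}$ and $T_0,\dots,T_D\in\mathbb C^{3k\times k}$ has exactly $D^{k^2}$ solutions.*

The proof is in Appendix 6.2. The number of matrices that multiply from the right in (3.1) does not depend on $D$. This lets us compress the system into a bounded number of $k\times k$ equations.

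**Proposition 3.1** *Let $q=785$. For all $k,D\ge1$ there are $d\le545Dk$ and Hermitian $Q_1,\dots,Q_q\in\mathbb C^{d\times d}$ such that*

$$
W^*Q_jW=0,\qquad j=1,\dots,q,\tag{3.2}
$$

*has exactly $D^{k^2}$ solutions of the form $W=[I_k;Z]$.*

*Proof* Introduce 98 new unknowns for the products $YJ_s$ and $[T_0;\dots;T_{D-1}](J_sY_i)$, and stack all unknowns in $Z$. Then (3.1) consists of one linear equation $L'W=0$ and 98 equations of the form $S=T\Lambda$. In each of these, $S$, $T$ and $\Lambda$ are obtained from $W$ by constant left multiplications, and $\Lambda$ is $k\times k$.

The linear equation is equivalent to $W^*L'^*L'W=0$. For each equation $S=T\Lambda$, append two $k\times k$ unknowns $E,F$ to $Z$, and impose instead

$$
E=T^*T,\qquad F=T^*S,\qquad F=E^*\Lambda,\qquad S^*S=F^*\Lambda.\tag{3.3}
$$

The first two equations determine $E$ and $F$. The last two then say that $T^*(S-T\Lambda)=0$ and $S^*(S-T\Lambda)=0$, which together are equivalent to $S=T\Lambda$.

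Since $I_k$ is a block of $W$, each equation in (3.3) has the form $W^*QW=0$. Splitting it into two Hermitian equations gives $1+8\cdot98=785$ equations in all. The number of rows of $W$ is $(290+255D)k$. □

## 4 The Number of Local Minimizers

In this section $a$ denotes a sufficiently large absolute integer constant.

### 4.1 A Lower Bound for $l$ Away from $n$

Call $H$ *exact* if $H\succeq0$ and $\ker H=\mathcal X$ for a regular point $(\mathcal V,\mathcal X)$. In that case this point is the only zero of $f_H$, and any pencil with $C^*C=H$ is itself feasible for (1.1).

**Proposition 4.1** *There is an exact $H$ with $w(f_H)\ge\binom nl$. If $k,D\ge1$ satisfy $l\ge ak$ and $n-l\ge aDk$, there is an exact $H$ with $w(f_H)\ge D^{k^2}$.*

*Proof* We begin with the second claim. Take $d$ and the $Q_j$ from Proposition 3.1, and let $r=2q+1$. For $a\ge545r$ we have $l\ge rk$ and $n\ge rd+l$. On $\mathrm{Gr}(k,d)^r$, with orthonormal bases $W_0,\dots,W_{2q}$, define

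$$
\Phi=\sum_{j=1}^{2q}\big(k-\|W_0^*W_j\|^2\big)+\sum_{j=1}^q\|W_j^*Q_jW_{q+j}\|^2\ \ge0 .
$$

It vanishes exactly when all $r$ subspaces coincide and satisfy (3.2). It therefore has at least $D^{k^2}$ isolated zeros, and $w(\Phi)\ge D^{k^2}$.

Split the coordinates of $\mathbb C^n$ into $r$ groups of size $d$, numbered $0,\dots,2q$, followed by $n-rd$ groups of size one. Let $\Lambda$ be a positive diagonal matrix that is scalar on each group, with different values on different groups. Let $K$ and $S$ be the Hermitian matrices whose only nonzero blocks on or above the diagonal are

$$
K_{0j}=-S_{0j}=I_d\quad(1\le j\le2q),\qquad K_{j,q+j}=S_{j,q+j}=Q_j\quad(1\le j\le q).
$$

For small $\delta>0$, the matrix with entries $(I+\delta K)_{uv}/(1+\Lambda_{uu}\Lambda_{vv})$ is positive definite. Write it as $E^*E$ with $E$ square. Then

$$
\hat E=[E;-E\Lambda]\qquad\text{satisfies}\qquad \hat E^*\hat E=I+\delta K .
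$$

Put $C_0=[E\Lambda E^{-1}\ \ I]$ and $H_0=C_0^*C_0$, so that $\ker H_0$ is the range of $\hat E$. The zeros of $f_{H_0}$ are the pairs $(E\mathcal W,\hat E\mathcal W)$, where $\mathcal W$ is an $l$-dimensional invariant subspace of $\Lambda$.

Fix a matrix $W'$ consisting of $l-rk$ columns of $I_{n-rd}$. The subspaces $\mathcal W$ with bases

$$W=\operatorname{diag}(W_0,\dots,W_{2q},W')$$

give an open and closed part $\mathcal Z_0\cong\mathrm{Gr}(k,d)^r$ of the zero set.

Let $\Pi'$ project onto the last $l$ coordinates. For large $\gamma$, the matrix $\gamma(I+\delta K-\Pi')-S/\delta$ is positive semidefinite, and its kernel is the range of $\Pi'$. Choose $H_1\succeq0$ such that $\hat E^*H_1\hat E$ equals this matrix. Since $\operatorname{tr}(W^*SW)=0$, on $\mathcal Z_0$ we have

$$
\begin{aligned}
f_{H_1}&=\text{const}-\delta^{-1}\operatorname{tr}\big(W^*SW(I+\delta W^*KW)^{-1}\big)\\
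&=\text{const}+\operatorname{tr}(W^*SW\,W^*KW)+O(\delta)\\
&=\text{const}+2\Phi+O(\delta).
\end{aligned}
$$

The error is uniform and does not depend on $\gamma$. Fix $\delta$ small and then $\epsilon$ small. Lemma 2.1 gives $w(f_H)\ge D^{k^2}$ for $H=H_0+\epsilon H_1$. The kernel of $H$ is spanned by the last $l$ columns of $\hat E$, so $H$ is exact.

For the first claim, use the same construction with all groups of size one and $K=S=0$. Then $f_{H_0}$ has exactly $\binom nl$ zeros. □

### 4.2 A Lower Bound for $l$ Close to $n$

When $k=n-l$ is small, we must impose about $n/k$ matrix equations on the single subspace $\mathcal V^\perp$. We do this by assigning a different eigenvalue to each equation.

**Lemma 4.1** *Let $k=n-l\le d$. Let $G_1,\dots,G_\nu\in\mathbb C^{d\times d}$ be positive semidefinite with positive definite sum, and suppose that $n\ge d+2\sum_j\operatorname{rank}G_j$. If*

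$$
\mathcal Z=\{\operatorname{span}W\in\mathrm{Gr}(k,d):\ W^*G_1W=\dots=W^*G_\nu W\}
$$

*has $N$ disjoint nonempty open and closed subsets, then $w(f_H)\ge N$ for some $H$.*

*Proof* After a simultaneous congruence we may assume $2\sum_j jG_j=I$. For orthonormal $W$, the equations of $\mathcal Z$ then read $W^*G_jW=pI$ for all $j$, where $p=1/(\nu(\nu+1))$.

The matrix $\Gamma_{ij}=ij/(i+j)$ is positive definite, being the Gram matrix of the functions $je^{-jt}$ in $L^2(0,\infty)$. Hence

$$
\Psi(W)=2\sum_{i,j}\Gamma_{ij}\operatorname{tr}\big((W^*G_iW-pI)(W^*G_jW-pI)\big)
$$

is nonnegative with zero set $\mathcal Z$, and $w(\Psi)\ge N$. With $S=-4p\sum_{i,j}\Gamma_{ij}G_i$,

$$
\Psi(W)=\text{const}+\operatorname{tr}(W^*SW)+2\sum_{i,j}\Gamma_{ij}\operatorname{tr}(W^*G_iW\,W^*G_jW).\tag{4.1}
$$

*Construction of $H$.* Write $G_j=R_jR_j^*$, where $R_j$ has $r_j=\operatorname{rank}G_j$ columns. Set

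$$
\begin{aligned}
R&=[R_1\ \cdots\ R_\nu\ \ R_1\ \cdots\ R_\nu\ \ 0]\in\mathbb C^{d\times(n-d)},\\
\Theta&=\operatorname{diag}(I_{r_1},2I_{r_2},\dots,\nu I_{r_\nu},-I_{r_1},-2I_{r_2},\dots,-\nu I_{r_\nu},I).
\end{aligned}
$$

Then $R|\Theta|R^*=I$. For small real $\tau$, define

$$
R_\tau=\tau(I+\tau^2S)^{1/2}R,\qquad U_\pm=\big[R_\tau;\ \pm(I-R_\tau^*R_\tau)^{1/2}\big],
$$

$$
M=U_+\Theta U_-^*,\qquad H=\begin{bmatrix}0&M\\M^*&0\end{bmatrix}.
$$

The matrices $U_\pm$ have orthonormal columns. By (2.2) and the polar decompositions of $V^*U_\pm$,

$$
F_H(\mathcal V)=-\|V^*MV\|_*=-\|N_+^{1/2}\Theta N_-^{1/2}\|_*,\qquad N_\pm=I-U_\pm^*\Pi_{\mathcal V^\perp}U_\pm.\tag{4.2}
$$

Denote this value by $\varphi_\tau(W,Y)$ when $\mathcal V^\perp=\operatorname{span}[W;Y]$ with $W\in\mathrm{St}(d,k)$. For small $\tau$ and $Y$, the matrices $N_\pm$ are close to $I$. The nuclear norm is smooth on invertible matrices, so $\varphi$ is smooth there in all its arguments.

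*Dependence on $Y$.* Conjugation by $\operatorname{diag}(I_d,-I)$ takes $M$ to $M^*$. Hence $\varphi_\tau$ is even in $Y$. At $\tau=0$ we have $N_+=N_-=I-Y(I+Y^*Y)^{-1}Y^*$. The triangle inequality bounds the nuclear norm in (4.2) by $\operatorname{tr}(|\Theta|N_+)$, and $|\Theta|\succeq I$. Therefore

$$
\varphi_0(W,Y)-\varphi_0(W,0)\ge\operatorname{tr}\big(Y(I+Y^*Y)^{-1}Y^*\big).
$$

So the Hessian in $Y$ is at least $2I$ at $\tau=0$, $Y=0$. By compactness and evenness, there is $\eta>0$ such that

$$
\varphi_\tau(W,Y)\ge\varphi_\tau(W,0)+\tfrac12\|Y\|^2\qquad(|\tau|\le\eta,\ \|Y\|\le\eta).\tag{4.3}
$$

*Dependence on $W$.* At $Y=0$ we have $N_\pm=I-E$ with $E=R_\tau^*WW^*R_\tau$. The matrix in (4.2) is then Hermitian and similar to $\Theta-\Theta E$. Let $\theta_u$ be the diagonal entries of $\Theta$. By the second-order expansion for a separated group of eigenvalues [12, Ch. II], its positive eigenvalues sum to

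$$
\sum_{\theta_u>0}\theta_u(1-E_{uu})+\sum_{\theta_u>0>\theta_v}\frac{\theta_u\theta_v}{\theta_u-\theta_v}|E_{uv}|^2+O(\|E\|^3).
$$

The nuclear norm is twice this sum minus the trace. Thus

$$
\varphi_\tau(W,0)=-\operatorname{tr}|\Theta|+\operatorname{tr}(|\Theta|E)+2\sum_{\theta_u>0>\theta_v}\frac{|\theta_u\theta_v|}{|\theta_u|+|\theta_v|}|E_{uv}|^2+O(\tau^6).
$$

Here $\operatorname{tr}(|\Theta|E)=k\tau^2+\tau^4\operatorname{tr}(W^*SW)$. The block of $E$ belonging to the eigenvalues $i$ and $-j$ has squared norm $\tau^4\operatorname{tr}(W^*G_iW\,W^*G_jW)+O(\tau^6)$. Comparison with (4.1) gives

$$
\varphi_\tau(W,0)=\text{const}+\tau^4\Psi(W)+O(\tau^6),
$$

uniformly in $W$, where the constant depends on $\tau$ only.

For small $\tau>0$, the function $\varphi_\tau(\cdot,0)$ therefore has $N$ disjoint wells $O_i\subset\mathrm{Gr}(k,d)$. By (4.3), the sets $\{\operatorname{span}W\in O_i,\ \|Y\|<\eta\}$ are disjoint wells of $F_H$. □

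**Proposition 4.2** *Let $k=n-l$. If $s\ge1$ is an integer with $n\ge ask$, then $w(f_H)\ge2^{sk^2}$ for some $H$.*

*Proof* Apply Proposition 3.1 with $D=2$, and write $Q_j=Q_j^+-Q_j^-$ with $Q_j^\pm\succ0$. After scaling, we may assume that $[I;Z]^*Q_j^+[I;Z]\preceq I$ at all $2^{k^2}$ solutions.

Let $W$ be the stack of a $k\times k$ block $W_0$, blocks $Z_1,\dots,Z_s$ of the size of $Z$, and $k\times k$ blocks $S_{ij}$ for $i\le s$, $j\le q$. Consider the positive semidefinite forms

$$
W_0^*W_0\qquad\text{and}\qquad [W_0;Z_i]^*Q_j^\pm[W_0;Z_i]+S_{ij}^*S_{ij}.
$$

Their sum is positive definite. Both the number of rows of $W$ and the sum of the ranks of the forms are $O(sk)$.

Suppose that all these forms agree at a matrix $W$ of rank $k$. Then $W_0$ is invertible. After normalizing $W_0=I$, each $[I;Z_i]$ solves (3.2). Conversely, any $s$ solutions can be completed by suitable $S_{ij}$. So $\mathcal Z$ maps continuously onto a set of $2^{sk^2}$ points, and Lemma 4.1 applies. □

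### 4.3 Upper Bounds

We use the multihomogeneous Bézout theorem [13]. Consider a square polynomial system whose variables form groups of sizes $b_1,\dots,b_g$. Suppose that equation $e$ has degree at most $d_{ei}$ in group $i$. Then the number of nonsingular solutions is at most the coefficient of $\prod_i\alpha_i^{b_i}$ in $\prod_e\sum_id_{ei}\alpha_i$.

**Proposition 4.3** *For every Hermitian $H$,*

$$w(f_H)\le\Big(4e\Big(1+\frac n{3l}\Big)\Big)^{6l^2}.$$

*Proof* Lift finitely many disjoint wells to $\mathrm{St}(n,l)\times\mathrm{St}(2l,l)$. Add a small linear function of $(V,P)$ that makes the objective a Morse function. Each well then contains a nondegenerate critical point, which gives a nonsingular solution of the Lagrange system.

The first group of variables consists of the $b_1=2nl$ real coordinates of $V$. The second consists of the $b_2=6l^2$ real coordinates of $P$ and of the two Hermitian multipliers. Stationarity in $V$ gives $b_1$ equations of bidegree at most $(1,2)$. The other $b_2$ equations have bidegree at most $(2,2)$. The Bézout number is therefore at most

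$$4^{b_2}\binom{b_1+b_2}{b_2}\le\big(4e(1+b_1/b_2)\big)^{b_2}.\qquad\square$$

For $l$ close to $n$ this estimate is too weak. The next one is proved in Appendix 6.3.

**Proposition 4.4** *For every Hermitian $H$, we have $w(f_H)\le e^{60n(n-l)}$.*

### 4.4 The Main Theorem

**Theorem 4.1** *There is an absolute constant $c>0$ such that the following hold for all $1\le l<n<m$, with minimizers of (1.2) counted on $\mathcal M$.*

*(a) Every pair $A,B\in\mathbb C^{m\times n}$ has at most $(n/l)^{240\,l^2}$ disjoint wells, and hence at most that many strict local minimizers.*

*(b) If $m\ge2n$, there is a nonempty open set of pairs, each of which has a unique global minimizer and at least $(n/l)^{cl^2}$ local minimizers with positive definite Hessian. These give distinct pencils that are strict local minimizers of (1.1).*

*(c) If $m\ge2n$ and $l\le n/2$, there is a pair that is itself feasible for (1.1), has a unique global minimizer, and has at least $(n/l)^{cl^2}$ disjoint wells.*

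*Proof* Put $x=n/l$ and $\kappa=n-l$.

If $x\ge2$, then $4e(1+x/3)\le x^5$, and Proposition 4.3 gives (a). If $x<2$, then $l^2\ln x\ge l^2\kappa/n\ge n\kappa/4$, and Proposition 4.4 gives (a).

Next we find $H$ with $w(f_H)\ge x^{cl^2}$. Suppose first that $l\le n/2$.

- If $l<4a$, use $\binom nl\ge x^l\ge x^{l^2/(4a)}$.
- If $l\ge4a$, take $k=\lfloor l/(4a)\rfloor$ and $D=\lceil x\rceil$ in Proposition 4.1. Then $aDk\le n/2\le n-l$, and $D^{k^2}\ge x^{l^2/(64a^2)}$.

In both cases $H$ is exact, which proves (c).

Now suppose that $l>n/2$. Since $l^2\ln x\le n\kappa$, it is enough to find $2^{c'n\kappa}$ wells for an absolute $c'>0$.

- If $n\ge a\kappa$, Proposition 4.2 with $s=\lfloor n/(a\kappa)\rfloor$ gives at least $2^{n\kappa/(2a)}$.
- If $n<a\kappa$ and $\kappa\ge2a$, Proposition 4.1 with $D=2$ and $k=\lfloor\kappa/(2a)\rfloor$ gives at least $2^{n\kappa/(16a^3)}$.
- Otherwise $n\kappa<4a^3$, and $\binom nl\ge2$ suffices.

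To obtain (b), add a multiple of $I$ so that $H\succ0$. Then perturb $H$ slightly so that Lemma 3.1 applies and the wells survive. Each well now contains a regular local minimizer with positive definite Hessian. Write $H=C^*C$ with $C\in\mathbb C^{m\times2n}$.

By the implicit function theorem, these minimizers persist under small changes of $C$. The global minimizer is unique and nondegenerate, so it remains unique. Lemma 3.2 completes the proof. □

## 5 Concluding Remarks

For $m\ge2n$, the single expression $(n/l)^{\Theta(l^2)}$ describes the worst-case number of strict local minimizers of (1.2) over the whole range of $l$. For $l=\lfloor n/2\rfloor$ and large $n$ this is far more than the $\binom nl$ selections of eigenvalues. The examples are stable under perturbation, so a genericity assumption on the data cannot turn a local optimality guarantee into a global one.

We have not optimized the constants, and the value of $c$ given by the proof is very small. The lower bounds concern worst-case data and do not estimate the probability that a particular method succeeds from a random start. The sharp count for $n<m<2n$ remains open.

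## 6 Appendix

### 6.1 Proof of Lemma 3.1

*Proof* Let $\mathcal S(\mathcal X)$ be the smallest subspace $\mathcal S\subset\mathbb C^n$ with $\mathcal X\subset\mathcal S\oplus\mathcal S$. It is the range of the sum of the two diagonal blocks of $\Pi_{\mathcal X}$. Let $\mathcal M'$ be the open subset of $\mathcal M$ on which $\mathcal S(\mathcal X)=\mathcal V$.

Suppose that a local minimizer $(\mathcal V,\mathcal X)$ lies outside $\mathcal M'$. Then $(\mathcal V',\mathcal X)$ is also a local minimizer for every $\mathcal V'\supset\mathcal S(\mathcal X)$ near $\mathcal V$. Stationarity in $\mathcal X$ gives

$$(I-\Pi_{\mathcal X})H\mathcal X\perp\mathcal V'\oplus\mathcal V'.$$

Since $\dim\mathcal S(\mathcal X)<l$, these subspaces $\mathcal V'$ span $\mathbb C^n$. So $\mathcal X$ is invariant under $H$. But almost every $H$ has only finitely many $l$-dimensional invariant subspaces, and each of them projects injectively onto the first $n$ coordinates. For such $H$, all local minimizers lie in $\mathcal M'$.

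On $\mathcal M'$ the subspace $\mathcal V$ depends smoothly on $\Pi_{\mathcal X}$. Hence $(\mathcal V,\mathcal X)\mapsto\Pi_{\mathcal X}$ embeds $\mathcal M'$ in the space of Hermitian matrices. A point is critical for $f_H$ exactly when $H$ is a normal vector there.

Let $\mathcal N$ be the normal bundle, and let $\pi$ map a pair (point, normal vector) to its normal vector. This is a smooth map between manifolds of equal dimension, and its critical points correspond to degenerate critical points of $f_H$. By Sard's theorem, $f_H$ is a Morse function on $\mathcal M'$ for almost every $H$.

The map $\pi$ also takes null sets to null sets. The part of $\mathcal N$ over the nonregular points is null, which proves (i). For (ii), it suffices to show that (ii) fails only on a null subset of each fiber.

Relative to $\mathcal X\oplus\mathcal X^\perp$, a fiber consists of the matrices

$$\begin{bmatrix}T&N^*\\N&T'\end{bmatrix}.$$

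Here $T$ and $T'$ are arbitrary Hermitian matrices, and $N$ ranges over a real subspace of dimension $2l(2n-l)-2ln>0$. Failure of (ii) is a polynomial condition, so one example in each fiber is enough.

Take $N\ne0$. Choose $T$ with simple eigenvalues $\mu_i$ and unit eigenvectors $\xi_i\notin\ker N$, and let $T'=tI$. As $t\to\infty$, the bounded eigenvalues of $H$ are $\mu_i-\|N\xi_i\|^2/t+O(t^{-2})$. So (ii) holds for large $t$.

Finally, $H\mapsto\min f_H$ is concave, and hence differentiable almost everywhere. Every minimizing $\Pi_{\mathcal X}$ is a supergradient, so it is unique at points of differentiability. By (i) it determines $\mathcal V$. □

### 6.2 Proof of Lemma 3.3

*Proof* Dimensions in this proof are complex, and a set of negative dimension is empty. We repeatedly use the following consequence of the fiber dimension theorem. Let $\Sigma$ be a constructible set. Suppose that each point of $\Sigma$ satisfies a given algebraic condition only for parameters in a set of codimension at least $b$. Then, for generic parameters, the points that satisfy the condition form a set of dimension at most $\dim\Sigma-b$.

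*Step 1: the matrices $J_s$.* Let $T$ have rank $\rho=k-t$, and let $\mathcal J(T)$ have rank $\rho'=k-t'$. Their row spaces $U,U'$ satisfy $UJ_s\subset U'$ for all $s$. Pairs of subspaces of these dimensions form a variety of dimension $\rho t+\rho't'$, and each pair imposes $14\rho t'$ linear conditions on the $J_s$. So for generic $J_s$, every $T$ satisfies

$$14\rho t'\le\rho t+\rho't'.$$

It follows that

$$
t'\le t/12\quad\text{if }t\le k/2,\qquad\qquad \rho'\ge3\rho/2\quad\text{if }0<\rho<k/2.\tag{6.1}
$$

For the first claim, use $\rho'\le2\rho$. If the second failed, we would have both $t'>k/4$ and $12.5\,t'\le t<k$, which is impossible.

*Step 2: the linear equation.* Take $L$ generic with $5k$ rows, and let $\mathcal Y=\{Y:L\mathcal J(Y)=0\}$. The $6k\times k$ matrices of rank $\rho=k-t$ form a set of dimension $\rho(7k-\rho)$. Each of them imposes $5k\operatorname{rank}\mathcal J(Y)$ conditions on $L$.

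By (6.1), $\mathcal Y$ contains no matrix with $0<\rho<k/2$. For $t\le k/2$, its matrices of nullity $t$ form a set of dimension at most

$$6k^2-5kt-t^2-5k(k-t/12)\le k^2-4kt .$$

Counting equations gives $\dim\mathcal Y\ge k^2$. Hence $\mathcal Y$ is a linear space of dimension exactly $k^2$, and

$$
\dim\{Y\in\mathcal Y\setminus\{0\}:\operatorname{null}Y\ge t\}\le k^2-4kt\qquad\text{for all real }t\ge0.\tag{6.2}
$$

*Step 3: the recursion.* Let $T$ be a homogeneous polynomial map from $\mathcal Y$ to matrices with $k$ columns. Call it *good* if

$$
\dim\{Y\in\mathcal Y\setminus\{0\}:\operatorname{null}T(Y)\ge t\}\le k^2-2kt\qquad\text{for all real }t\ge0 .
$$

A good map has nullity at most $k/2$ at every $Y\neq0$. The constant map $T_0$ is good.

Suppose that $T_j$ is good, and let $G=T_j\star Y$. A vector $x$ lies in $\ker G$ exactly when all six vectors $Y_ix$ lie in $\ker\mathcal J(T_j)$. By (6.1),

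$$
\operatorname{null}G\le\operatorname{null}Y+6\operatorname{null}\mathcal J(T_j)\le\operatorname{null}Y+\tfrac12\operatorname{null}T_j .
$$

Thus $\operatorname{null}G\ge t$ implies $\operatorname{null}Y\ge t/2$ or $\operatorname{null}T_j\ge t$. By (6.2), $G$ is good.

Let $L_j$ have $3k$ rows. At a point where $\operatorname{null}G=t_1$, the condition $\operatorname{null}(L_jG)\ge t_1+t_2$ has codimension

$$t_2(2k+t_1+t_2)\ge2kt_2$$

in $L_j$. Hence $T_{j+1}=L_jG$ is good for generic $L_j$. By induction, $T_D$ is good and homogeneous of degree $D$.

*Step 4: the last equation.* Take $L_D$ generic with $k$ rows. The nonzero points with $\operatorname{null}T_D=t$ form a set of dimension at most $k^2-2kt$. At each of them, $L_DT_D=0$ imposes $k(k-t)$ conditions on $L_D$. So the nonzero solutions of $L_DT_D(Y)=0$ form a set of dimension at most zero. This set is invariant under scaling, and is therefore empty.

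The map $L_DT_D:\mathcal Y\to\mathbb C^{k\times k}$ thus consists of $k^2$ forms of degree $D$ in $k^2$ variables with no common nontrivial zero. Let $E_0$ be a regular value. Then $L_DT_D=E_0$ has only simple solutions and none at infinity. By Bézout's theorem it has exactly $D^{k^2}$ solutions. □

### 6.3 Proof of Proposition 4.4

*Proof* Let $k=n-l$. By Lemma 2.1(i), it suffices to bound the size $N$ of any finite set of local minimizers when $H$ satisfies Lemma 3.1. We describe these minimizers by $O(nk)$ equations.

*The equations.* At a minimizer $(\mathcal V,\mathcal X)$, let $X\in\mathrm{St}(n,k)$ span $\mathcal V^\perp$, and put $\mathbf X=I_2\otimes X$. Let $(\mu_i,\xi_i)$, $i=1,\dots,l$, be the unit eigenpairs of the compression of $H$ to $\mathcal X$, in any order.

The minimizer is strict and satisfies Lemma 3.1(ii). So the $\mu_i$ are the $l$ smallest eigenvalues of the compression to $\mathcal V\oplus\mathcal V$, and each is simple there. Hence $F_H$ is smooth near $\mathcal V$. Its Hessian is a Schur complement of that of $f_H$, and is positive definite.

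Since $\mu_i$ is not an eigenvalue of $H$, there is a nonzero $c_i\in\mathbb C^{2k}$ with

$$
\xi_i=(H-\mu_iI)^{-1}\mathbf Xc_i.\tag{6.3}
$$

Put $Y=\sum_i\xi_ic_i^*$, and let $Y_{11},Y_{22}$ be its diagonal $n\times k$ blocks. Differentiating $\mathbf X^*\xi_i=0$ and $\|\xi_i\|=1$ gives

$$
dF_H=2\operatorname{Re}\sum_i d\xi_i^*\,\mathbf Xc_i=-2\operatorname{Re}\operatorname{tr}\big((Y_{11}+Y_{22})^*dX\big).
$$

Also $X^*(Y_{11}+Y_{22})=0$. So $-2(Y_{11}+Y_{22})$ is the gradient of $F_H$ as a function on $\mathrm{St}(n,k)$.

Choose generic $E\in\mathbb C^{n\times k}$ and $g\in\mathbb C^{2k}$. At each of the $N$ minimizers, choose the basis $X$ and the phases of the $\xi_i$ so that $E^*X\succ0$ and $g^*c_i>0$. Let $(h_j,u_j)$ be orthonormal eigenpairs of $H$. Reading (6.3) as an abbreviation, the unknowns $(X,c_i,\mu_i,Y)$ satisfy

$$X^*X=I,\qquad E^*X=X^*E,\tag{6.4}$$

$$\mathbf X^*\xi_i=0,\qquad \xi_i^*\xi_i=1,\qquad\operatorname{Im}(g^*c_i)=0\qquad(1\le i\le l),\tag{6.5}$$

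$$u_j^*Y=\sum_{i=1}^l\frac{u_j^*\mathbf Xc_ic_i^*}{h_j-\mu_i}\qquad(1\le j\le2n),\tag{6.6}$$

$$Y_{11}+Y_{22}=0.\tag{6.7}$$

Reordering the eigenpairs gives $N\,l!$ distinct solutions.

*The Jacobian is injective at these solutions.* First consider a kernel vector with $dX=0$. Linearizing (6.3) and (6.5) gives

$$(H-\mu_iI)\,d\xi_i-d\mu_i\,\xi_i=\mathbf X\,dc_i,\qquad\mathbf X^*d\xi_i=0,\qquad\operatorname{Re}(\xi_i^*d\xi_i)=0 .$$

Simplicity of $\mu_i$ forces $d\mu_i=0$ and $(d\xi_i,dc_i)=\sqrt{-1}\,\theta_i(\xi_i,c_i)$ with $\theta_i$ real. The last condition in (6.5) gives $\theta_i=0$, and (6.6) gives $dY=0$.

So a solution of the linearized equations (6.4)–(6.6) is determined by $dX$. It must be the derivative of the smooth branch of eigenpairs in the direction $dX$. The linearization of (6.7) then says that the Hessian of $F_H$ annihilates $dX$. Thus $dX=X\Omega$ with $\Omega^*=-\Omega$. Finally, (6.4) gives $(E^*X)\Omega+\Omega(E^*X)=0$, whence $\Omega=0$.

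*The count.* Multiply the first two equations of (6.5) by $\det(H-\mu_iI)^2$, and multiply (6.6) by $\prod_i(h_j-\mu_i)$. These factors are nonzero at our solutions, so the Jacobian remains injective. We obtain

$$2k^2+l(4k+2)+10nk\le18nk$$

real polynomial equations.

Put all variables except the $\mu_i$ into one group. Its size is at most $14nk$, and every equation has degree at most 4 in it. Let each $\mu_i$ form its own group. The degrees in $\mu_i$, summed over all equations, total at most

$$4n(4k+1)+8nk\le28nk .$$

Every square subsystem therefore has Bézout number at most $4^{14nk}(28nk)^l$. Each of our solutions is a nonsingular solution of one of the at most $2^{18nk}$ square subsystems. Hence

$$
N\le2^{46nk}\,\frac{(28nk)^l}{l!}\le2^{46nk}e^{28nk}\le e^{60nk}.\qquad\square
$$

## References

1. Boutry, G., Elad, M., Golub, G.H., Milanfar, P.: The generalized eigenvalue problem for nonsquare pencils using a minimal perturbation approach. SIAM J. Matrix Anal. Appl. **27**, 582–601 (2005)
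2. Chu, D., Golub, G.H.: On a generalized eigenvalue problem for nonsquare pencils. SIAM J. Matrix Anal. Appl. **28**, 770–787 (2006)
3. Ito, S., Murota, K.: An algorithm for the generalized eigenvalue problem for nonsquare matrix pencils by minimal perturbation approach. SIAM J. Matrix Anal. Appl. **37**, 409–419 (2016)
4. Li, J.-F., Li, W., Vong, S.-W., Luo, Q.-L., Xiao, M.: A Riemannian optimization approach for solving the generalized eigenvalue problem for nonsquare matrix pencils. J. Sci. Comput. **82**, 67 (2020)
5. Li, J.-F., Li, W., Duan, X.-F., Xiao, M.: Newton's method for the parameterized generalized eigenvalue problem with nonsquare matrix pencils. Adv. Comput. Math. **47** (2021)
6. Han, S., Zhang, L.-H., Li, R.-C.: A minimal perturbation approach for the rectangular multiparameter eigenvalue problem. arXiv:2508.05948 (2025)
7. Burke, J.V., Lewis, A.S., Overton, M.L.: Pseudospectral components and the distance to uncontrollability. SIAM J. Matrix Anal. Appl. **26**, 350–361 (2004)
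8. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. **20**, 485–502 (2009)
9. Reineke, M.: Dimension expanders via quiver representations. J. Comb. Algebra **8** (2024)
10. Shu, K.: The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913 (2026)
11. Helmke, U., Moore, J.B.: Optimization and Dynamical Systems. Springer, London (1994)
12. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin (1976)
13. Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput. **24**, 101–113 (1987)
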